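# On the Test Error of Distributed Optimization with Gradient Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Comp-AMS (Li, Karimi and Li, 2022) combines AMSGrad, gradient compression and error feedback. It has a linear speedup in the number of workers, and in experiments it matches the test accuracy of full-precision training. We show that these properties do not extend to a guarantee on test error once samples are reused, even for smooth convex losses and identical workers. Consider Top-$k$ compression in dimension $d$, with $N$ samples, $T$ rounds and effective step size $\gamma$, and put $\omega=(d-k)/k$. We prove that the worst-case excess test risk of a multi-epoch run is at least of order
$$\min\Big\{1,\ \frac1{\gamma T}+\frac{\gamma T}{N}+\omega\gamma^3T\Big\},$$
and that the non-adaptive version of the method attains this bound. The compression term is $\gamma T$ times larger than its counterpart in the training error. There is a single instance on which no learning rate gives test error below order $\omega^{1/4}/\sqrt T$, a bound that does not improve with the number of workers. Two epochs suffice for the lower bound.

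## 1 Introduction

Two claims usually support the use of compressed gradients in distributed training:

- With error feedback, compression affects only lower-order terms of the convergence rate, so $n$ workers need $n$ times fewer rounds than one.
- The trained model predicts as well as one trained with exact gradients.

Li, Karimi and Li (2022) give a convergence analysis for the first claim and experiments for the second. Their analysis needs unbiased gradients of the objective. Their experiments make many passes over one data set $S=(z_1,\dots,z_N)$. In that setting one must distinguish the test risk from the training risk,
$$f(\theta)=\mathbb E_z F(\theta;z),\qquad f_S(\theta)=\frac1N\sum_{j=1}^N F(\theta;z_j), \tag{1}$$
and the analysis applies only to $f_S$. We ask how much of it can be recovered for $f$.

**Smooth convex losses.** This is a natural class in which to isolate the effect of compression. Uncompressed SGD is stable on it, and the gap between $f$ and $f_S$ is $O(\gamma T/N)$ (Hardt et al., 2016). Any further overfitting must come from the modifications to SGD.

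**Delayed coordinates.** Under Top-$k$, a coordinate with a small gradient may wait $H$ rounds before it is sent. Error feedback then delivers all $H$ gradients together, so this coordinate runs with step size $\gamma H$. However small $\gamma$ is, $\gamma H$ can exceed the range in which gradient descent is stable. The resulting jumps are short and hardly affect the training loss. We show that they can add up along a direction on which the training loss is flat and the test loss is not.

**Our contributions.**

- We construct a smooth convex problem on which Comp-AMS with ordinary Top-$k$ has excess test risk $\Omega(\min\{1,\omega\gamma^3T\})$. The construction covers every compression ratio, number of workers and momentum parameter.
- We prove a matching upper bound for every deterministic contractive compressor when the adaptive scaling is negligible. This determines the worst-case test error of momentum SGD with Top-$k$ error feedback.
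- We show that the linear speedup fails for the test error. With the learning rate $\sqrt{n/T}$ of Li, Karimi and Li and $T\ge n^3$, the training error is $O(1/\sqrt{nT})$ while the test error is $\Omega(\sqrt{n^3/T})$. Tuning the learning rate does not restore the speedup.

## 2 Related Work

### 2.1 Error Feedback

**Convergence.** Error feedback goes back to Seide et al. (2014). It was analyzed by Stich et al. (2018), Karimireddy et al. (2019), and Stich and Karimireddy (2020). For smooth objectives and unbiased gradients, compression contributes a term of order $\gamma^2$. Huang et al. (2022) prove lower bounds for optimization under compression, and Berg Thomsen et al. (2026) give tight analyses of error feedback. These works concern optimization error, not the reuse of a finite sample.

**Generalization.** Karimireddy et al. (2019) argue that error feedback helps generalization in least squares, because the iterates stay close to the span of the gradients. B. Li et al. (2023) extend this argument to compressed accumulators. The iterates stay close to that span in our example too, so this property is not sufficient for general smooth convex losses. We are not aware of an earlier lower bound on the overfitting caused by error feedback.

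### 2.2 Overfitting in Stochastic Convex Optimization

For smooth losses, Zhang et al. (2023) show that the terms $1/(\gamma T)$ and $\gamma T/N$ are necessary for GD and SGD. Attia and Koren (2021) show that Nesterov's method is unstable.

For non-smooth losses, gradient methods can be unstable (Bassily et al., 2020) and can overfit (Amir et al., 2021). We borrow two ideas from this literature. The first is to penalize nearly orthogonal directions that the sample fails to exclude (Feldman, 2016). The second is to record the sample in the iterate and use the record to select such a direction (Schliserman et al., 2024; Livni, 2024). Vansover-Hager et al. (2025) show that non-smooth SGD can overfit as early as the second epoch.

## 3 Compressed Training on a Finite Sample

### 3.1 Gradient Compressors

**Assumption 1.** For some $q\in[0,1)$, the compressor satisfies $\|\mathcal C(x)-x\|\le q\|x\|$ for all $x\in\mathbb R^d$.

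We write $\delta=1-q^2$ and $\omega=q^2/\delta$. The identity map has $\delta=1$ and $\omega=0$.

**Definition 1 (Top-$k$).** This compressor keeps $k$ entries of largest magnitude and sets the others to zero. Ties may be broken arbitrarily. It satisfies Assumption 1 with $\delta=k/d$, so $\omega=(d-k)/k$.

### 3.2 Comp-AMS with Reused Samples

The sample $S$ is i.i.d. A *schedule* is an array of indices $j_{t,i}\in[N]$, independent of $S$.

> **Algorithm 1: Comp-AMS (Li, Karimi and Li, 2022).**
> The parameters are $\eta,\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$. Start from $\theta_1=m_0=v_0=\hat v_0=e_{1,i}=0$. In round $t=1,\dots,T$:
>
> 1. Worker $i\in[n]$ computes $g_{t,i}=\nabla F(\theta_t;z_{j_{t,i}})$ and sends $\tilde g_{t,i}=\mathcal C(g_{t,i}+e_{t,i})$.
> 2. It stores $e_{t+1,i}=e_{t,i}+g_{t,i}-\tilde g_{t,i}$.
> 3. The server forms $\tilde g_t=\frac1n\sum_i\tilde g_{t,i}$ and updates, entrywise,
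> $$m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,$$
> $$\hat v_t=\max\{\hat v_{t-1},v_t\},\qquad \theta_{t+1}=\theta_t-\eta\, m_t/\sqrt{\hat v_t+\epsilon}.$$

The effective step size is $\gamma=\eta/\sqrt\epsilon$, and the averaged iterate is $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$. The choice $\beta_2=1$ gives momentum SGD with error feedback.

A schedule is *covering* if it uses every index by round $\lceil T/2\rceil$. Every run of at least two full epochs is covering, whatever the shuffling rule. Under *uniform sampling*, the indices are independent and uniform. A union bound shows that uniform sampling is covering with probability at least $1/2$ when $nT\ge2N\log(2N)$.

**Comparison with related results.**

- **Li, Karimi and Li (2022).** Their theorem applies to $f$ when every sample is fresh, and to $f_S$ under uniform sampling. Our results do not contradict it. They show that it cannot be extended to $f$ over two epochs with a dimension-free rate.
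- **Vansover-Hager et al. (2025).** Their lower bound uses non-smoothness and affects uncompressed SGD. Our losses are $1$-smooth for every $\gamma$ and $T$, and the uncompressed method generalizes on them. The new ingredient is an instability produced by the compressor.

## 4 Generalization Analysis

**Assumption 2 (Losses).** Each $F(\cdot;z)$ is convex, $1$-smooth and $1$-Lipschitz on $\mathbb R^d$. The test risk has a minimizer $\theta^*$ with $\|\theta^*\|\le1$. We write $f^*=f(\theta^*)$.

**Assumption 3 (Negligible scaling).** Almost surely, every entry of $\hat v_T$ is at most $\epsilon/T^3$.

Assumption 3 always holds when $\beta_2=1$. It is a hypothesis only for the upper bound. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\beta_1$. In each statement, $C$ is a sufficiently large constant of the same kind. All proofs are in Appendix A.

**Theorem 1 (Lower bound).** Fix $\beta_1$, $\epsilon$, a rational $\delta\in(0,1)$, and positive integers $n,N,T$. Let $\gamma_0$ satisfy
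$$C/T\le\gamma_0\le\delta/12,\qquad \omega\gamma_0^3T\le1.$$
For every sufficiently large $d$ with $k=\delta d\in\mathbb N$, there is an instance satisfying Assumption 2 on which Algorithm 1 with Top-$k$ has the following properties for every $\beta_2$.

1. With probability at least $7/8$ over $S$, for every covering schedule and every $\gamma\ge\gamma_0$,
$$f(\theta)-f^*\gtrsim\omega\gamma_0^3T\qquad\text{and}\qquad\|\nabla f(\theta)\|^2\gtrsim\omega\gamma_0^3T$$
hold at $\theta=\bar\theta$ and at every $\theta=\theta_t$ with $3T/4\le t\le T$.
2. For every schedule and every $\gamma\le\gamma_0$, we have $\mathbb Ef(\bar\theta)-f^*\gtrsim1/(\gamma_0T)$.
3. Assumption 3 holds for every learning rate, both with Top-$k$ and without compression.

For fixed $\beta_1$, a dimension polynomial in $T,N,1/\epsilon,1/\delta$ and $1/q$ suffices.

**Theorem 2 (Upper bound).** Suppose that Assumptions 1–3 hold, sampling is uniform, $T\ge\delta^{-3}$ and $1/T\le\gamma\le\delta/C$. Then
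$$\frac1T\sum_{t=1}^T\mathbb E\big[f_S(\theta_t)-f_S(\theta^*)\big]\lesssim\frac1{\gamma T}+\frac\gamma n+\frac1N+\omega\gamma^2, \tag{2}$$
$$\frac1T\sum_{t=1}^T\mathbb E\big[f(\theta_t)-f^*\big]\lesssim\frac1{\gamma T}+\frac\gamma n+\frac{\gamma T}N+\omega\gamma^3T. \tag{3}$$
The right side of (2) also bounds $\frac1T\sum_t\mathbb E\|\nabla f_S(\theta_t)\|^2$.

The training bound (2) is of a standard type. We include it because the bound of Li, Karimi and Li has a $d/T$ term, and we need a dimension-free certificate that training succeeds on our instance. The new estimate is (3). Together with Theorem 1, it gives the exact rate.

**Corollary 1 (Exact rate).** Fix a rational $\delta\in(0,1)$. Suppose that sampling is uniform and
$$nT\ge2N\log(2N),\qquad T\ge C/(q^2\delta^3). \tag{4}$$
Let $\mathcal R$ be the supremum of $\mathbb Ef(\bar\theta)-f^*$ for Top-$k$, over all dimensions with $k/d=\delta$ and all instances satisfying Assumption 2. For every $\eta,\epsilon,\beta_2$,
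$$\min\{1,\mathcal R\}\gtrsim\min\Big\{1,\ \frac1{\gamma T}+\frac{\gamma T}N+\omega\gamma^3T\Big\}.$$
The reverse inequality holds for $\beta_2=1$. Consequently,
$$\inf_{\eta,\epsilon,\beta_2}\mathcal R\asymp\frac1{\sqrt N}+\frac{\omega^{1/4}}{\sqrt T}.$$

**Linear Speedup.** The last expression does not contain $n$. Its second term remains even if the learning rate is tuned to the instance.

**Corollary 2 (Tuning does not help).** Fix $\epsilon$, and assume uniform sampling and (4). There is one instance on which Comp-AMS with Top-$k$ satisfies
$$\inf_{\eta,\beta_2}\ \mathbb Ef(\bar\theta)-f^*\gtrsim\omega^{1/4}/\sqrt T,$$
while uncompressed AMSGrad with a suitable $\eta$ has excess test risk $\lesssim1/\sqrt N+1/T$.

Thus, with $n\le\sqrt N$ workers, full-precision training reaches test error $O(N^{-1/2})$ in $O(N\log N/n)$ rounds. A compressed run satisfying (4) needs $\Omega(\sqrt\omega\,N)$ rounds in the worst case, for every $n$. The lower bounds in both corollaries also hold for every covering schedule, without the first condition in (4).

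The gap is larger at the learning rate that gives the linear speedup in training.

**Corollary 3.** Fix $\beta_1,\beta_2,\epsilon$ and a rational $\delta\in(0,1)$, and let constants depend on them. Take $T\ge\max\{n^3,C\}$, $\eta=\sqrt{n/T}$, $N=\lfloor nT/(2\log(2nT))\rfloor$ and uniform sampling. There is an instance with the following errors.

| Method | Training error, as in (2) | Test error, as in (3) |
|---|---|---|
| Uncompressed AMSGrad | $O(1/\sqrt{nT})$ | $O(\log(nT)/\sqrt{nT})$ |
| Comp-AMS with Top-$k$ | $O(1/\sqrt{nT})$ | $\Omega(\sqrt{n^3/T})$ |

At $T=n^3$, where the linear speedup of Li, Karimi and Li begins, the training error is $O(n^{-2})$ and the test error is bounded below by a constant.

## 5 The Hard Instance

Sampling noise fills the $k$ slots with entries of magnitude at least $\tau$, so Top-$k$ acts as a threshold on the other coordinates. Counters record which samples have been used. Halfway through the run, the record selects a codeword. Each of $J\approx\omega$ *gadgets* then jumps once every $H\asymp1/\gamma_0$ rounds, in nearly orthogonal directions determined by that codeword. One cycle through the gadgets adds about $\omega\gamma_0^2$ to the squared displacement, and there are about $\gamma_0T$ cycles.

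### 5.1 Parameters and Coordinates

Let $\alpha$ be the largest power of $1/2$ with $\alpha\le(1-\beta_1)/4$. Set
$$\mu=\frac{\alpha^2}4,\quad J=\lceil\omega\rceil,\quad H=\Big\lceil\frac{16}{\mu\gamma_0}\Big\rceil,\quad K=\Big\lceil\frac TH\Big\rceil,\quad \tau=\frac1{8\sqrt k},\quad \iota=\frac\tau{H-1/2}.$$
The hypotheses of Theorem 1 give $H\ge2J$ and $T\ge32H\ge512/\mu$. In particular $JK\le T$, $\iota\le\tau/J$ and $\tau<H\iota<2\tau$.

Let $K'$ be the least power of two greater than $K$. Let $P$ be the largest integer for which $p=16PK'/\alpha$ satisfies $32Jp\le d-k$. For large $d$,
$$\frac{\omega k}{64}\le Jp\le\frac{\omega k}{32},\qquad 9T^2\le p\le\frac k{32},\qquad P>256N\log(8N^2).$$
Define
$$r=\gamma_0H\iota\sqrt p,\quad \Delta=r\sqrt{JK},\quad \nu=\frac{\alpha\Delta}{256},\quad \zeta=\frac1{4\gamma_0T},\quad b=\frac{\alpha}{n\sqrt d},\quad\kappa=\frac b{(NT)^2}.$$
Substitution gives $\zeta\le1/24$ and
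$$\omega\gamma_0^3T\lesssim\Delta^2\le\omega\gamma_0^3T\le1. \tag{5}$$

The sample $z$ is uniform on $\mathcal Z=\{\pm1,\dots,\pm4N^2\}$. We use the following disjoint blocks of coordinates, which fit in $\mathbb R^d$ for large $d$. The loss ignores all other coordinates.

- The *slow block* has $\lfloor k/4\rfloor$ coordinates. Its normalized indicator vector is $u_0$.
- The *decoy block* has $k-1-\lfloor k/4\rfloor$ coordinates.
- The *counters* are $c\in\mathbb R^{4N^2}$. Let $\mathsf e_z$, $z>0$, be their standard basis, and put $\mathsf e_{-z}=-\mathsf e_z$ and $c_z=\langle\mathsf e_z,c\rangle$.
- The *gadgets* are $y=(y_1,\dots,y_J)$. Each has a *trigger block* of $16p$ coordinates and a *main block* of $p$ coordinates.

### 5.2 Directions

Assign a word in $[16]^P$ to each $N$-element set $A\subset\mathcal Z$. Let $\rho_{AB}$ be the fraction of positions at which the words of $A$ and $B$ agree. We require $\rho_{AB}\le1/8$ for $A\ne B$. For random words, Hoeffding's inequality bounds the failure probability of one pair by $e^{-P/128}$. There are at most $(8N^2)^{2N}$ pairs, so such an assignment exists.

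Replace each letter in the word of $A$ by the corresponding row of the Sylvester–Hadamard matrix of order $16$, and normalize. This gives a unit vector $w_A\in\mathbb R^{16P}$. Using standard basis vectors instead of Hadamard rows gives a unit vector $w'_A$. Let $\bar w$ be the normalized indicator of the first coordinate in each group of $16$. The first Hadamard column is positive, so
$$\langle w_A,w_B\rangle=\langle w'_A,w'_B\rangle=\rho_{AB},\qquad\langle\bar w,w_A\rangle=1/4.$$

Let $\mathsf h_0,\dots,\mathsf h_K$ be distinct rows of a Hadamard matrix of order $K'$. For $j\in[K]$, concatenate $(-1)^j\mathsf h_{\lfloor j/2\rfloor}$, $(-1)^j\mathsf h_{\lceil j/2\rceil}$ and $1/\alpha-2$ copies of $\mathsf h_j$. Normalize the result to a unit vector $h_j$. Then
$$\langle h_j,h_l\rangle=-\alpha\ \text{ if }|j-l|=1,\qquad\langle h_j,h_l\rangle=0\ \text{ if }|j-l|\ge2.$$

In a gadget, define
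$$s_{A,0}=w'_A\otimes\frac{\mathbf 1_{p/P}}{\sqrt{p/P}}\ \text{ on the trigger block},\qquad s_{A,j}=w_A\otimes h_j\ \text{ on the main block}\quad(j\in[K]).$$
Each of these unit vectors has exactly $p$ nonzero entries, all of magnitude $p^{-1/2}$. Let $o$ equal $p^{-1/2}$ throughout the trigger block, so that $\|o\|=4$ and $\langle o,s_{A,0}\rangle=1$.

Finally, let $u_A$ be the vector whose restriction to each of the $J$ main blocks is
$$\frac1{2\sqrt{JK}}\,(w_A-\bar w)\otimes\sum_{j=1}^Kh_j,$$
and which is zero elsewhere. It satisfies $\|u_A\|\le1$ and $\|u_A\|_\infty\le3\sqrt{K/p}$.

### 5.3 The Loss

We use the *$\Lambda$-smoothed maximum* of finitely many affine functions, defined in Lemma 3. It is convex and $\Lambda$-smooth. It agrees with one of its pieces wherever that piece exceeds the others by a sufficient margin.

For gadget $a\in[J]$, put
$$t_a=\lceil T/2\rceil+2a,\qquad\lambda_a=\frac{H-1/2-\kappa/2}{t_a}\in\Big[\frac1T,\frac1{16}\Big].$$
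Let $\Psi_a(\tilde c,\tilde y)$ be the $(8/\mu)$-smoothed maximum of the following pieces.

- A *waiting piece* for each $A\subset\mathcal Z$ with $|A|\le N$:
$$W_A=2\mu+\kappa\sum_{z\in A}(\tilde c_z-b)-\lambda_a\langle o,\tilde y\rangle-\kappa\langle s_{A,0},\tilde y\rangle.$$
The last term is omitted if $|A|<N$.
- A *running piece* for each $A$ with $|A|=N$ and each $j\in[K]$:
$$\ell_{A,j}=-\langle s_{A,j},\tilde y\rangle+\alpha\mathbf 1_{\{j=1\}}\langle s_{A,0},\tilde y\rangle.$$
- A constant *floor*, equal to $2\mu-8\mu\lambda_a$.

Let $\Phi_z(y)$ be the $(1/2)$-smoothed maximum of $0$ and of the functions $\nu(\langle u_A,y\rangle-\nu)$ with $|A|=N$ and $z\notin A$.

Let $\xi_z$ equal $3\tau\,\mathrm{sign}(z)$ on the slow block and $-3\tau\mathsf e_z$ on the counters. Its $l$-th decoy entry is $-3\tau$ if $l\equiv z\pmod4$, and $\tau$ otherwise. Its other entries are zero. Thus $\xi_z$ has exactly $k$ nonzero entries, and $\mathbb E\xi_z=0$.

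Let $\phi$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. The loss is
$$F(\theta;z)=\langle\xi_z,\theta\rangle+\zeta\,\phi\big(\langle u_0,\theta\rangle-\tfrac34\big)+\frac{r^2}{\gamma_0H}\sum_{a=1}^J\Psi_a\Big(\frac c{r\sqrt J},\frac{y_a}r\Big)+\Phi_z(y). \tag{6}$$

### 5.4 Discussion

This is a worst-case construction, and it does not dispute the accuracies observed on standard data sets. It uses high dimension, a constant learning rate and one sample per worker per round. The selection of the codeword relies on an inverse-polynomial margin in the Top-$k$ comparison.

All gradient entries are small, so adaptive scaling cannot protect the method on this instance. Theorem 2 does not cover instances on which that scaling is substantial, and the test error there could be larger. Our upper bound includes the Block-Sign compressor, but our lower bound is for Top-$k$ only.

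## 6 Conclusion

On smooth convex losses, compression with error feedback adds $O(\omega\gamma^2)$ to the training error of momentum SGD. Under Top-$k$ with reused samples, it adds $\Theta(\omega\gamma^3T)$ to the worst-case test error, and the lower bound holds for Comp-AMS with any choice of parameters. A dimension-free guarantee of both linear speedup and full-precision test error therefore needs fresh samples, further assumptions on the problem, or a different algorithm.

## References

- I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- D. Berg Thomsen, A. Taylor and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
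- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- B. Li, S. Zheng, P. Raman, A. Shrivastava and G. B. Giannakis. Contractive error feedback for gradient compression. arXiv:2312.08538, 2023.
- X. Li, B. Karimi and P. Li. On distributed adaptive optimization with gradient compression. ICLR, 2022.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. Preprint, 2024.
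- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.
- S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. ICML, 2025.
- P. Zhang, J. Teng and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. Preprint, 2023.

## A Proof of Generalization Results

We write $\beta=\beta_1$, $g_t=\frac1n\sum_ig_{t,i}$ and $\bar e_t=\frac1n\sum_ie_{t,i}$. The three lemmas used below are proved in Section A.4.

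### A.1 Proof of Theorem 1

**Regularity.** Every term of (6) is convex. The map $(c,y)\mapsto(c/\sqrt J,y_a)_{a\in[J]}$ is an isometry, so the third term has smoothness at most $8/(\mu\gamma_0H)\le1/2$. The fourth term is $(1/2)$-smooth. The second is $\zeta$-smooth and uses separate coordinates. Hence $F(\cdot;z)$ is $1$-smooth.

A waiting piece has a slope of norm at most $4\lambda_a+\kappa(N+1)\le5\lambda_a$. All slopes in $\Psi_a$ therefore have norm at most $2$. By Lemma 3,
$$\|\nabla F\|\le3\tau\sqrt k+\zeta+2\iota\sqrt{Jp}+\nu\le1,\qquad\|\nabla F\|_\infty\le4\tau+3\sqrt{K/p}.$$
With Top-$k$ or with no compression, each transmitted entry is a sum of at most $T$ gradient entries. So the entries of $\hat v_T$ are at most $T^2(4\tau+3\sqrt{K/p})^2$, which is at most $\epsilon/T^3$ for large $d$. This proves part 3. All our requirements on $d$ are polynomial in the stated parameters.

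**Margins.** By Lemma 3, a piece determines $\nabla\Psi_a$ if it exceeds every other piece by $\mu/16$ times the squared distance between their slopes. We then call it *active*. The following margins suffice:

- (M1) $\mu$, between any two pieces;
- (M2) $8\mu\lambda_a$, between a waiting piece and the floor;
- (M3) $\kappa b$, between two waiting pieces, since their slopes differ by at most $4N\kappa$.

**A minimizer.** Take $c=0$, $y_a=r\mu o$ for every $a$, slow block $\frac34u_0$, and zero elsewhere. At this point the waiting pieces are at most $2\mu-16\mu\lambda_a$, the running pieces are at most $\alpha\mu$, and the floor is at least $3\mu/2$. By (M1) and (M2), the floor is active. The main blocks vanish, so the zero piece of every $\Phi_z$ is also active.

This point thus minimizes each of the last three terms of (6). Since $\mathbb E\xi_z=0$, it minimizes $f$. Its norm is at most $3/4+4\mu\Delta\le1$, so Assumption 2 holds. We also obtain
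$$f(\theta)-f^*\ge\zeta\,\phi\big(\langle u_0,\theta\rangle-\tfrac34\big)+\mathbb E_z\Phi_z(y). \tag{7}$$

**Small step sizes.** Let $\gamma\le\gamma_0$. The recursion $\|e_{t+1,i}\|\le q(\|e_{t,i}\|+1)$ gives $\|e_{t,i}\|\le2/\delta$. In the notation of Lemma 1, it follows that $\gamma\|\mathcal E_t\|\le3\gamma/\delta\le1/4$.

The schedule is independent of $S$, so the sign of each drawn sample has mean zero. Hence $|\mathbb E\langle u_0,g_t\rangle|\le\zeta$. Lemma 1 now gives $|\mathbb E\langle u_0,\bar\theta\rangle|\le\gamma T\zeta+1/4\le1/2$. By (7) and Jensen's inequality, $\mathbb Ef(\bar\theta)-f^*\ge\zeta/32$. This proves part 2.

**The trajectory for larger step sizes.** Let $R=\gamma/\gamma_0\ge1$ and fix a covering schedule. With probability at least $7/8$, the numbers $|z_1|,\dots,|z_N|$ are distinct. Assume this, and regard $S$ as an $N$-element set. Let $A_t$ be the set of samples used before round $t$. Then $A_t=S$ for $t>\lceil T/2\rceil$.

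Call $t_a+jH$, for $j\ge0$, the $j$-th *release round* of gadget $a$. Since $H\ge2J$, any two release rounds differ by at least $2$. We prove by induction that the following statements hold in every round.

- (I1) All workers send the same vector on gadget $a$. It is zero outside the release rounds of that gadget. In the $j$-th release round it equals $-(r/\gamma_0)s_{S,j}$, multiplied by a factor in $[1/2,1]$ if $j=0$.
- (I2) On the counters, a worker that draws $z$ sends $-x\mathsf e_z$ for some $x\in[2\tau,3\tau]$.
- (I3) After the round, all slow-block accumulators are zero. The decoy accumulators are zero after a non-release round, and have entries in $\{0,\tau\}$ after a release round.

Suppose that these statements hold before round $t$.

*Step 1: the current point.* Put $\tilde c=c/(r\sqrt J)$. By (I2), all messages on a given counter have the same sign. The scaling factors in Lemma 1 lie in $[1/2,1]$, and $\gamma_0\tau\sqrt p\le r\sqrt J\le2\gamma_0\tau\sqrt d$. Therefore
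$$\tilde c_z\ge\frac{1-\beta}{2n\sqrt d}\ge2b\ \ (z\in A_t),\qquad\tilde c_z\le0\ \ (z\notin A_t),\qquad\|\tilde c\|_1\le\frac{3RT}{\sqrt p}\le R. \tag{8}$$

If $t\le t_a$, then $y_a=0$. Otherwise $t_a+(j-1)H<t\le t_a+jH$ for some $j\in[K]$, and we say that gadget $a$ is in *phase* $j$. Lemma 1 and (I1) give
$$\frac{y_a}{Rr}=\sum_{l=0}^{j-1}\pi_{a,l}\,s_{S,l}+\varepsilon_a,\qquad\pi_{a,l}\in[2\alpha,1],\qquad\|\varepsilon_a\|\le T^{-2}. \tag{9}$$
Indeed, each coefficient is at least $(1-\beta)/2\ge2\alpha$. The error $\varepsilon_a$ comes from the adaptive scaling, and its bound follows because each message on the gadget has norm at most $r/\gamma_0$. This error vanishes on any block that has not yet received a message. We set $\pi_{a,l}=0$ for releases that have not occurred.

*Step 2: the training penalties vanish.* Define
$$X_t=\frac{Rr}{2\sqrt{JK}}\sum_{a=1}^J\sum_{l=1}^K\pi_{a,l}\Big\langle h_l,\sum_{j=1}^Kh_j\Big\rangle.$$
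The inner products here lie in $[1/2,1]$. We claim that, for every $N$-element set $B$,
$$\big|\langle u_B,y\rangle-(\rho_{BS}-\tfrac14)X_t\big|\le X_t/8. \tag{10}$$
If no main block has been released, both sides are zero. Otherwise $X_t\ge Rr\alpha/(2\sqrt{JK})$, while by (9) the left side is at most $Rr\sqrt J/T^2$. The ratio of the latter to the former is at most $2/(\alpha T)\le1/8$, which proves (10).

It follows that
$$\langle u_B,y\rangle\le0\quad(B\ne S),\qquad\langle u_S,y\rangle\ge X_t/2. \tag{11}$$
For $z\in S$, every set $B$ appearing in $\Phi_z$ differs from $S$. Its piece is at most $-\nu^2$, so Lemma 3 gives $\nabla\Phi_z(y)=0$.

*Step 3: the active pieces.* First let $t\le t_a$, so that $y_a=0$. By (8), $W_{A_t}\ge2\mu$, and $W_{A_t}$ exceeds every other waiting piece by at least $\kappa b$. All running pieces are zero. By (M1)–(M3), $W_{A_t}$ is active.

Now let gadget $a$ be in phase $j$, and first ignore $\varepsilon_a$. The inner products in Section 5.2 give, for every $B$ and every $l\in[K]$,
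$$\ell_{B,l}=R\rho_{BS}\,(\alpha\pi_{a,l-1}-\pi_{a,l}+\alpha\pi_{a,l+1}).$$
This is nonpositive for $l<j$ and zero for $l>j$. For $l=j$ it equals $R\rho_{BS}\alpha\pi_{a,j-1}$. Thus $\ell_{S,j}\ge8R\mu$, and every other running piece is at most $\ell_{S,j}/8$.

The trigger entries are nonnegative. By (8), the waiting pieces and the floor are therefore at most $2\mu+\kappa R\le3R\mu$. So $\ell_{S,j}$ exceeds every other piece by at least $5R\mu$. Restoring $\varepsilon_a$ changes each difference by at most $4R/T^2\le R\mu$. By (M1), $\ell_{S,j}$ is active.

*Step 4: the compressor.* Steps 2 and 3 determine all gradients up to round $t$. We now inspect $g_{t,i}+e_{t,i}$. In a gadget, a slope entry $p^{-1/2}$ produces a gradient entry $\iota$. Recall that $\tau=(H-1/2)\iota$.

- **Trigger entries up to round $t_a$.** Each receives $-\lambda_a\iota$ per round. Entries in the support of $s_{S,0}$ also receive $-\kappa\iota$ whenever $A_t=S$, which includes round $t_a$. Since $\kappa T\le\lambda_a$, all magnitudes are below $\tau$ before round $t_a$. In round $t_a$, the $p$ entries in that support have a common magnitude in $(\tau,H\iota]$. The other entries have magnitude $\tau-\kappa\iota/2$.
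- **Trigger entries after round $t_a$.** The released entries accumulate at most $\alpha H\iota<\tau$ during phase $1$, and nothing later. The other entries do not change.
- **Main entries.** They are zero until phase $1$, and their accumulators are zero at the start of each phase. In the $l$-th round of phase $j$, they form the vector $-l\iota\sqrt p\,s_{S,j}$. Their magnitude is below $\tau$ for $l<H$ and above $\tau$ for $l=H$. In the latter case the vector equals $-(r/\gamma_0)s_{S,j}$.
- **Counters.** The waiting pieces contribute only in the directions $\mathsf e_z$ with $z\in S$. The total contribution in each direction lies between $0$ and $T\kappa\iota\sqrt{Jp}\le\tau/2$. The counter of the drawn sample therefore has the sign and magnitude stated in (I2). All other counters have magnitude below $\tau$.
- **Slow entries.** Their magnitude is at least $3\tau-\zeta/\sqrt{\lfloor k/4\rfloor}\ge2\tau$.
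- **Decoy entries.** By (I3), they belong to $\{\tau,-3\tau,2\tau,-2\tau\}$.

In a non-release round, exactly $k$ entries have magnitude at least $\tau$: the slow block, the decoy block and one counter. Top-$k$ sends precisely these entries.

In a release round, $p$ further entries exceed $\tau$ in magnitude. The previous round was not a release round, so the decoy entries belong to $\{\tau,-3\tau\}$. The number of entries of magnitude greater than $\tau$ is at most $p+1+\lfloor k/4\rfloor+\lceil k/4\rceil\le k$, and all of them are sent. The remaining slots go to decoy entries equal to $\tau$, and $p$ such entries are retained.

In both cases (I1)–(I3) hold, whatever the tie-breaking rule. This completes the induction.

**The test risk.** Let $t\ge3T/4$. Since $t_a\le T/2+2H$ and $T\ge32H$, each main block has been released at least $T/(4H)-3\ge K/8$ times. Hence $X_t\ge R\alpha\Delta/16$, and (11) gives $\langle u_S,\theta_t\rangle\ge8R\nu$.

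This inner product is nonnegative in every round, so $\langle u_S,\bar\theta\rangle\ge2R\nu$. At any point $\theta$ named in part 1, we therefore have $\Phi_z\ge\nu(2R\nu-\nu)\ge R\nu^2$ for every $z\notin S$. Such $z$ have probability at least $1/2$. By (7) and (5),
$$f(\theta)-f^*\ge R\nu^2/2\gtrsim\omega\gamma_0^3T.$$

It remains to bound the gradient. The function $f$ is the sum of a function of the slow block and a convex function of $(c,y)$. The latter exceeds its minimum by at least $R\nu^2/2$. By (8) and (9), $(c,y)$ is within distance $\lesssim R\Delta$ of the minimizer found above. Convexity gives $\|\nabla f(\theta)\|\gtrsim\nu^2/\Delta\gtrsim\Delta$. Together with (5), this proves part 1. $\square$

### A.2 Proof of Theorem 2

With $\mathcal E_t$ as in Lemma 1, set
$$\Gamma=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f_S(\theta_t)\|^2,\qquad V=\frac1T\sum_{t=1}^T\mathbb E\|\mathcal E_t\|^2,\qquad U=\frac1{\gamma T}+\frac\gamma n+\frac1N.$$
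Given $S$ and the past, the $g_{t,i}$ are independent, with mean $\nabla f_S(\theta_t)$ and variance at most $1$. Thus $\frac1T\sum_t\mathbb E\|g_t\|^2\le\Gamma+1/n$. We repeatedly use $\omega\gamma^2/\delta\le\gamma^2/\delta^2\le C^{-2}$.

**Bounding the accumulators.** Assumption 1 and Young's inequality give
$$\mathbb E\|e_{t+1,i}\|^2\le q^2\,\mathbb E\|e_{t,i}+\nabla f_S(\theta_t)\|^2+q^2\le\Big(1-\frac\delta2\Big)\mathbb E\|e_{t,i}\|^2+\frac{3q^2}\delta\,\mathbb E\|\nabla f_S(\theta_t)\|^2+q^2.$$
Summing over $t$, and applying Jensen's inequality and Lemma 1, we get
$$V\le4\omega+12\omega\Gamma/\delta+2/T^2. \tag{12}$$

**Bounding the training gradient.** Let $x_t=-\gamma\sum_{s<t}g_s$. By Lemma 1, $\theta_t-x_t=\gamma\sum_{s<t}\beta^{t-s}g_s+\gamma\mathcal E_t$, so
$$\frac1T\sum_t\mathbb E\|\theta_t-x_t\|^2\lesssim\gamma^2(\Gamma+1/n+V).$$
Smoothness yields
$$\mathbb Ef_S(x_{t+1})\le\mathbb Ef_S(x_t)-\frac\gamma2\mathbb E\|\nabla f_S(\theta_t)\|^2+\frac\gamma2\mathbb E\|\theta_t-x_t\|^2+\frac{\gamma^2}2\mathbb E\|g_t\|^2.$$
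The vector $\nabla f_S(\theta^*)$ has mean zero and second moment at most $1/N$. Also $f_S(0)-f_S(\theta^*)\le1$. By convexity at $\theta^*$,
$$\mathbb E[f_S(0)-f_S(x_{T+1})]\le1+\gamma\sum_t\mathbb E\langle\nabla f_S(\theta^*),\nabla f_S(\theta_t)\rangle\le1+\gamma T\sqrt{\Gamma/N}.$$
Telescoping gives
$$\Gamma\lesssim\frac1{\gamma T}+\sqrt{\Gamma/N}+\gamma(\Gamma+1/n)+\gamma^2V.$$
Insert (12), apply Young's inequality to the square root, and absorb the multiples of $\Gamma$ by taking $C$ large. This gives
$$\Gamma\lesssim U+\omega\gamma^2,\qquad V\lesssim\omega+\omega U/\delta+T^{-2}. \tag{13}$$
The first inequality is the claimed gradient bound.

**Bounding the training risk.** Apply Lemma 2 with $a_t=g_t$ and $\psi_t=\theta_t-\theta^*-\gamma\mathcal E_t$. The vector $\mathcal E_t$ is determined before round $t$. Hence
$$\frac1T\sum_t\mathbb E\langle\nabla f_S(\theta_t),\theta_t-\theta^*\rangle\lesssim\frac1{\gamma T}+\gamma(\Gamma+1/n)+\gamma\sqrt{\Gamma V}\lesssim U+\omega\gamma^2.$$
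The last step uses $\gamma\sqrt{\Gamma V}\le\Gamma+\gamma^2V$ and (13). Convexity now proves (2).

**An uncompressed reference run.** Let $\theta_t^\circ$ and $g_t^\circ$ come from the same sample and schedule, with no compression and $\beta_2=1$. We bound the generalization gap of this run by the stability method of Hardt et al. (2016). Recall that a convex $1$-smooth function $G$ is co-coercive:
$$\langle\nabla G(x)-\nabla G(x'),x-x'\rangle\ge\|\nabla G(x)-\nabla G(x')\|^2.$$

Consider two such uncompressed runs whose losses differ only for one worker in one round $t_0$. Let $\psi_t$ and $a_t$ be the differences of their iterates and of their averaged gradients. Then $\psi_{t_0}=0$ and $\|a_{t_0}\|\le2/n$. In every other round, $\langle a_t,\psi_t\rangle\ge\|a_t\|^2$. Since $3\gamma\le1-\beta$, Lemma 2 gives $\|\psi_t\|\lesssim\gamma/n$ for all $t$.

Now replace $z_j$ by an independent copy, one use at a time, and call the resulting iterate $\theta_t^{\circ,j}$. The expected number of uses is $nT/N$, so $\mathbb E\|\theta_t^{\circ,j}-\theta_t^\circ\|\lesssim\gamma T/N$. Therefore
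$$\mathbb E[f(\theta_t^\circ)-f_S(\theta_t^\circ)]=\frac1N\sum_j\mathbb E\big[F(\theta_t^{\circ,j};z_j)-F(\theta_t^\circ;z_j)\big]\lesssim\frac{\gamma T}N.$$
Combining this with (2) for $\omega=0$ gives
$$\frac1T\sum_t\mathbb E[f(\theta_t^\circ)-f^*]\lesssim U+\frac{\gamma T}N. \tag{14}$$

**Comparing the two runs.** Take $a_t=g_t-g_t^\circ$ and $\psi_t=\theta_t-\theta_t^\circ-\gamma\mathcal E_t$. Co-coercivity gives
$$2\langle a_t,\psi_t\rangle\ge2\|a_t\|^2-2\gamma\|a_t\|\|\mathcal E_t\|\ge\|a_t\|^2-\gamma^2\|\mathcal E_t\|^2.$$
By Lemma 2, $\|\psi_t\|^2\le2\gamma^3\sum_{s<t}\|\mathcal E_s\|^2$. Since $\gamma T\ge1$,
$$\frac1T\sum_t\mathbb E\|\theta_t-\theta_t^\circ\|^2\le6\gamma^3TV. \tag{15}$$
Smoothness of $f$ and the inequality $\|\nabla f\|^2\le2(f-f^*)$ imply
$$f(\theta_t)-f^*\le2\big(f(\theta_t^\circ)-f^*\big)+\|\theta_t-\theta_t^\circ\|^2. \tag{16}$$

Finally, (13) gives
$$\gamma^3TV\lesssim\omega\gamma^3T+\frac{\omega\gamma^2}\delta+\frac{\omega\gamma^4T}{\delta n}+\frac{\omega\gamma^3T}{\delta N}+\frac{\gamma^3}T.$$
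The last three terms are at most $\omega\gamma^3T$, $\gamma T/N$ and $1/(\gamma T)$, respectively. If $\gamma T\ge1/\delta$, the second term is at most $\omega\gamma^3T$. Otherwise its product with $\gamma T$ is at most $1/(\delta^5T^2)\le1$, so it is at most $1/(\gamma T)$. Now (14)–(16) prove (3). $\square$

### A.3 Proofs of the Corollaries

**Corollary 1.** We prove a lower bound for each of the three terms. The first two use standard examples, which we check for Algorithm 1. Let $u$ be the normalized indicator of $k$ coordinates, and let the loss depend only on $x=\langle u,\theta\rangle$. Top-$k$ then transmits every gradient exactly.

*First term.* Take $F=\sigma\phi(x-1)$ with $\sigma=\min\{1,1/(2\gamma T)\}$. Every iterate has $|x|\le\gamma T\sigma\le1/2$. The excess risk is therefore at least $\sigma/8$.

*Second term.* Take $F=zx/2+\phi(x)/(8\sqrt N)$, with $z$ uniform on $\{\pm1\}$. By Lemma 1, $\bar x=\langle u,\bar\theta\rangle$ equals $-\gamma$ times a nonnegative combination of the scalar gradients, plus an error. The total weight is some $\Pi\ge(1-\beta)(T-1)/2$. The error is at most $\gamma T/(2k\epsilon)$, because the entries of $\hat v_T$ are at most $1/k$.

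Given the schedule, the sample signs contribute $\frac12\sum_j\pi_jz_j$ to this combination, where $\pi_j\ge0$ and $\sum_j\pi_j=\Pi$. Khintchine's inequality gives
$$\mathbb E\Big|\sum_j\pi_jz_j\Big|\ge\frac{\|\pi\|}{\sqrt2}\ge\frac\Pi{\sqrt{2N}}.$$
The Huber term contributes at most $\Pi/(8\sqrt N)$ in magnitude. For large $k$, it follows that $\mathbb E|\bar x|\ge\gamma\Pi/(8\sqrt N)$.

If $\gamma\Pi\ge8\sqrt N$, then $\phi(x)\ge|x|-1/2$ gives excess risk $\gtrsim\gamma T/N$. Otherwise $\gamma T/N\lesssim1/(\gamma T)$, and the first example suffices.

*Third term.* If $\gamma T$ is below the constant in Theorem 1, the first example gives constant excess risk. Otherwise take $\gamma_0=\min\{\gamma,(\omega T)^{-1/3}\}$, which is admissible by (4). With probability at least $7/16$, the event of part 1 holds and the schedule is covering. Excess risk is nonnegative, so $\mathcal R\gtrsim\min\{1,\omega\gamma^3T\}$.

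For $\beta_2=1$ and $1/T\le\gamma\le\delta/C$, the reverse bound follows from (3), convexity and $\gamma/n\le\gamma T/N$. Outside this range, (4) shows that the claimed expression is $\gtrsim1$, so the reverse bound is immediate. The expression is minimized, up to a constant, at $\gamma T=\min\{\sqrt N,\omega^{-1/4}\sqrt T\}$. $\square$

**Corollary 2.** Apply Theorem 1 with $\gamma_0=\omega^{-1/4}T^{-1/2}$, which is admissible by (4). Parts 1 and 2 both give $\omega^{1/4}/\sqrt T$, and together they cover every learning rate. By part 3, Theorem 2 applies to uncompressed AMSGrad on this instance. Use (3) with $\omega=0$ and $\gamma=\min\{1/C,\sqrt N/T\}$. $\square$

**Corollary 3.** Here $\gamma=\sqrt{n/(\epsilon T)}\lesssim T^{-1/3}$. Apply Theorem 1 with $\gamma_0=\min\{\gamma,(\omega T)^{-1/3}\}\asymp\gamma$. Part 1 and convexity give test error $\gtrsim\gamma^3T\asymp\sqrt{n^3/T}$. The other three entries follow from part 3 and Theorem 2, since $n/T\le1/\sqrt{nT}$ and $\gamma T/N\lesssim\log(nT)/\sqrt{nT}$. $\square$

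### A.4 Intermediate Lemmata

The first lemma adapts the auxiliary error sequence of Li, Karimi and Li (2022).

**Lemma 1.** Let $D_t=\mathrm{diag}(1+\hat v_t/\epsilon)^{-1/2}$, and define
$$\mathcal N_t=\sum_{s<t}(I-D_s)m_s,\qquad\mathcal E_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\bar e_s+\mathcal N_t.$$
Then
$$\theta_t=-\gamma\sum_{s<t}(1-\beta^{t-s})\tilde g_s+\gamma\mathcal N_t=-\gamma\sum_{s<t}(1-\beta^{t-s})g_s+\gamma\mathcal E_t.$$
Under Assumptions 1–3, $\|I-D_t\|\le1/(2T^3)$ and $\|\mathcal N_t\|\le1/T$.

*Proof.* The update is $\theta_{t+1}=\theta_t-\gamma D_tm_t$, and $\sum_{s<t}m_s=\sum_{s<t}(1-\beta^{t-s})\tilde g_s$. This proves the first identity. For the second, substitute $\tilde g_s=g_s+\bar e_s-\bar e_{s+1}$ and sum by parts, using $\bar e_1=0$.

The bound on $I-D_t$ follows from $1-(1+x)^{-1/2}\le x/2$. By induction, $\|g_{t,i}+e_{t,i}\|\le t$. Hence $\|\tilde g_t\|$ and $\|m_t\|$ are at most $2T$, which gives the bound on $\mathcal N_t$. $\square$

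**Lemma 2.** Let $a_1,a_2,\dots$ be any vectors, and let $\psi_t=\psi_1-\gamma\sum_{s<t}(1-\beta^{t-s})a_s$. Then
$$\frac12\|\psi_t\|^2+2\gamma\sum_{s<t}\langle a_s,\psi_s\rangle\le\|\psi_1\|^2+\frac{3\gamma^2}{1-\beta}\sum_{s<t}\|a_s\|^2.$$

*Proof.* Write $\psi_t=\chi_t+\gamma\bar a_t$, where $\chi_t=\psi_1-\gamma\sum_{s<t}a_s$ and $\bar a_t=\sum_{s<t}\beta^{t-s}a_s$. Then
$$\|\chi_{s+1}\|^2=\|\chi_s\|^2-2\gamma\langle a_s,\psi_s\rangle+\gamma^2\big(2\langle a_s,\bar a_s\rangle+\|a_s\|^2\big).$$
Using $2\langle a_s,a_l\rangle\le\|a_s\|^2+\|a_l\|^2$, the terms in parentheses sum to at most $\frac2{1-\beta}\sum_{s<t}\|a_s\|^2$. By Cauchy–Schwarz, $\|\bar a_t\|^2\le\frac1{1-\beta}\sum_{s<t}\|a_s\|^2$. Now sum over $s<t$ and use $\frac12\|\psi_t\|^2\le\|\chi_t\|^2+\gamma^2\|\bar a_t\|^2$. $\square$

The last lemma is a Moreau-envelope form of smooth convex interpolation (Taylor et al., 2017).

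**Lemma 3.** Let $\ell_i$ be finitely many affine functions with slopes $a_i$, and let $\Lambda>0$. Their *$\Lambda$-smoothed maximum* is
$$\Psi(x)=\min_{x'}\Big\{\max_i\Big[\ell_i(x')+\frac{\|a_i\|^2}{2\Lambda}\Big]+\frac\Lambda2\|x-x'\|^2\Big\}.$$
This function is convex and $\Lambda$-smooth, its gradient lies in the convex hull of the $a_i$, and $\Psi\ge\max_i\ell_i$. If
$$\ell_i(x)-\ell_j(x)\ge\frac{\|a_i-a_j\|^2}{2\Lambda}\quad\text{for all }j,$$
then $\Psi(x)=\ell_i(x)$ and $\nabla\Psi(x)=a_i$.

*Proof.* The Moreau envelope of a finite convex function is convex and $\Lambda$-smooth, and its gradient is a subgradient of that function at the minimizing point. Keeping only the $i$-th term of the maximum gives $\Psi\ge\ell_i$.

Choosing $x'=x-a_i/\Lambda$ gives
$$\Psi(x)\le\max_j\Big[\ell_j(x)+\frac{\|a_i-a_j\|^2}{2\Lambda}\Big],$$
and the right side equals $\ell_i(x)$ under the stated condition. The differentiable function $\Psi-\ell_i$ is then minimized at $x$, so its gradient vanishes there. $\square$
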